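# When Can Strong iISS Be Proved with One Lyapunov Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which finite-dimensional, time-invariant, locally Lipschitz systems can be proved Strongly integral input-to-state stable (Strongly iISS) with one Lyapunov function. A certificate is any continuous upper bound on the derivative of one locally Lipschitz function that by itself implies Strong iISS. We prove that a certificate exists if and only if a single stability estimate covers sums of a small input and a finite-energy input. The function can then be taken smooth, with a dead zone in its dissipation inequality. We also exhibit a rational, input-affine planar system that is Strongly iISS and has no certificate. Hence Strong iISS has no characterization of this kind. We further characterize the systems with a class $\mathcal K$ dissipation rate, and show that certificates survive cascades in which Strong iISS can be lost. A point mass in wind illustrates the results.

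## I. INTRODUCTION

Robustness of a nonlinear control loop is commonly expressed by input-to-state stability (ISS), which concerns the amplitude of a disturbance, or by integral ISS (iISS), which concerns its energy. Strong iISS [2] combines iISS with ISS for small inputs. Rubio Scola et al. [1] adopt it as the robustness guarantee for an unmanned aerial vehicle (UAV) in wind.

Their study has three features that motivate this paper. The proof uses one Lyapunov function. The wind enters the driven subsystem of a cascade. The simulated wind is the sum of a steady component and gusts. We ask whether one function always suffices, whether Strong iISS survives such cascades, and whether it protects against such sums. In general the three answers are negative, for a common reason.

### A. Lyapunov Frameworks for Robustness

Consider the system

$$\dot x=f(x,w),\qquad x\in\mathbb R^n,\ w\in\mathbb R^m, \tag{1}$$

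and, for a positive definite and radially unbounded $V$, the inequality

$$\nabla V(x)\cdot f(x,w)\le-\alpha(|x|)+\gamma(|w|),\qquad\gamma\in\mathcal K_\infty. \tag{2}$$

ISS is equivalent to the existence of such a $V$ with $\alpha\in\mathcal K_\infty$ [3]. Likewise, iISS is equivalent to its existence with $\alpha$ positive definite [4]. For these two properties, nothing is lost by searching for a single function.

### B. Related Work

Chaillet, Angeli and Ito [2] proved that (2) with $\alpha\in\mathcal K$ implies Strong iISS. This is the criterion invoked in [1]. They showed that it is not necessary, and gave weaker sufficient conditions that combine decrease for small inputs with restricted growth for large ones. Our inequality (3) below is a condition of that type. We are not aware of an earlier converse.

ISS for small inputs has its own converse theorem [3], [12], so Strong iISS can always be proved with *two* unrelated functions. Cascades of Strongly iISS systems are studied in [6], and saturated feedback in [13].

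Trajectory characterizations of ISS and iISS appear in [7]–[9], [11], [14]. The mixed estimates of [8] charge the same input for both amplitude and energy, whereas here the input is split in two. Our proofs adapt several known techniques: relaxation to obtain uniform bounds [9], [10], passage from semiglobal to global gains [8], available storage [4], [15], and smoothing [5].

### C. Main Results

The converse results concern time-invariant, locally Lipschitz systems. The contributions are the following.

- A one-function certificate (Definition 3) exists exactly when the system is *jointly iISS* (Definition 2). This is also equivalent to the dead-zone inequality
$$\nabla V\cdot f(x,w)\le-\rho(|x|)+\gamma\big((|w|-\chi(|x|))_+\big),\qquad\chi\in\mathcal K, \tag{3}$$
and to ISS for small inputs together with a boundedness condition that involves no gains (Theorem 1).
- A planar Strongly iISS system has no certificate, and dimension two is minimal (Theorem 2).
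- Inequality (2) with $\alpha\in\mathcal K$ receives an exact converse (Theorem 3).
- Joint iISS is preserved by cascades with a disturbance in both subsystems, while Strong iISS is not (Theorem 4).

Section II fixes the terminology. Section III develops the converse construction, and Section IV proves the theorems. Section V treats a point mass in wind. Sections VI and VII compare the properties and conclude.

## II. NOTATION AND TERMINOLOGY FOR STRONG iISS

A *system* is an equation (1) with $f$ locally Lipschitz and $f(0,0)=0$. Inputs are measurable and locally essentially bounded. We write $\|w\|$ for the essential supremum, $s_+=\max\{s,0\}$ and $x_0=x(0)$. Solutions are maximal, so a bounded solution exists for all time.

The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Positive definite functions are continuous. A *storage function* is smooth, positive definite and radially unbounded.

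**Definition 1** (see [2]). A system is *ISS for small inputs*, with threshold $R>0$, if
$$|x(t)|\le\beta(|x_0|,t)+\mu(\|w\|)\qquad\text{whenever }\|w\|\le R.$$
It is *ISS* if this holds for all inputs. It is *iISS* if, for all inputs,
$$|x(t)|\le\beta(|x_0|,t)+\mu_1\Big(\int_0^t\mu_2(|w|)\Big).$$
Here $\beta\in\mathcal{KL}$ and $\mu,\mu_1,\mu_2\in\mathcal K_\infty$. It is *Strongly iISS* if it is both iISS and ISS for small inputs.

**Definition 2.** A system is *jointly iISS*, with threshold $R>0$, if there are functions as above such that
$$|x(t)|\le\beta(|x_0|,t)+\mu(\|w_1\|)+\mu_1\Big(\int_0^t\mu_2(|w_2|)\Big) \tag{4}$$
whenever $w=w_1+w_2$ and $\|w_1\|\le R$.

Taking $w_1=0$ or $w_2=0$ shows that joint iISS implies Strong iISS. We denote by $\mathcal G_R$ the set of essentially bounded inputs for which $\{t:|w(t)|>R\}$ has finite measure. Such inputs are small except for gusts of finite total duration.

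**Definition 3.** Let $V:\mathbb R^n\to\mathbb R$ be locally Lipschitz and $\Phi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuous. A system *passes the test* $(V,\Phi)$ if
$$\limsup_{\tau\downarrow0}\frac{V(x+\tau f(x,w))-V(x)}{\tau}\le\Phi(x,w)\qquad\text{for all }x,w. \tag{5}$$
The test is *valid* if every system that passes it is Strongly iISS. A *certificate* for a system is a valid test that the system passes.

No form is imposed on $\Phi$. Suppose a criterion for Strong iISS constrains $f$ only through upper bounds on $\nabla V\cdot f$, for one $C^1$ function $V$. Whenever the criterion applies, $(V,\nabla V\cdot f)$ is a certificate. This covers dissipation inequalities, implication forms and scalar comparison systems. Criteria that make further assumptions on $f$ are not covered.

We use the following published results.

- **(K1)** [3], [5]. An ISS system has a storage function $W$, a positive definite $\rho_0$ and $\chi_0\in\mathcal K_\infty$ such that $\nabla W\cdot f\le-\rho_0(|x|)$ whenever $|w|\le\chi_0(|x|)$.
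- **(K2)** [4]. A system is iISS if and only if some storage function satisfies (2) with $\alpha$ positive definite.
- **(K3)** [7]. A forward complete system is ISS if its origin is stable for $w=0$ and all solutions satisfy $\limsup_{t\to\infty}|x(t)|\le\mu(\|w\|)$, for some $\mu\in\mathcal K_\infty$.
- **(K4)** [5]. For a forward complete system, the states reached in bounded time from a compact set, with input values in a compact set, form a bounded set.
- **(K5)** [10]. Let $\mathcal F$ be a locally Lipschitz set-valued map with nonempty compact values. Every solution of $\dot y\in\operatorname{co}\mathcal F(y)$ on $[0,\infty)$ stays within distance 1 of some solution of $\dot y\in\mathcal F(y)$. The initial states may differ.

## III. DEVELOPMENT OF A CONVERSE CONSTRUCTION

**Assumption 1.** Either the system is ISS for small inputs with threshold $R$, and $0<R'<R$; or its origin is globally asymptotically stable for $w=0$, and $R=R'=0$.

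This assumption holds throughout the section. For $\gamma\in\mathcal K_\infty$ and a time interval $I$, define the *excess energy*
$$E_\gamma(I)=\int_I\gamma\big((|w|-R')_+\big).$$

Choose a continuous increasing $\sigma\ge1$ such that $\sigma(s)$ bounds both $|f|$ and its Lipschitz constant on $\{|x|\le s,\ |w|\le s\}$. Both are then bounded by $\sigma(N)\sigma(s)$ on $\{|x|\le N,\ |w|\le s\}$. Put $\gamma_0(s)=s\,\sigma(R+s)$.

### A. Estimates on Bounded Sets

**Lemma 1.** There are a storage function $W$, a positive definite $\rho_0$ and positive constants $L_N$, nondecreasing in $N$, such that
$$\nabla W\cdot f\le-\rho_0(|x|)+L_N\,\gamma_0\big((|w|-\chi(|x|))_+\big)\qquad\text{for }|x|\le N. \tag{6}$$
Here $\chi\in\mathcal K$ has supremum $R$ if $R>0$, and $\chi=0$ otherwise. Fix $\delta>0$ with $\chi(\delta)\ge R'$. For each $N\ge\delta$:

1. There is $T_N$ such that any interval $I$ on which a solution satisfies $\delta\le|x|\le N$ has length at most $T_N(1+E_{\gamma_0}(I))$.
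2. There are $M>N$ and $e_0>0$ such that moving from $|x|\le N$ to $|x|\ge M$ requires $E_{\gamma_0}\ge e_0$.

*Proof.* Replacing $w$ by its projection on the ball of radius $R$ gives an ISS system. Apply (K1) to it. If $R>0$, set $\chi=R\chi_0/(R+\chi_0)$, which is at most $\min\{R,\chi_0\}$. Then $\nabla W\cdot f\le-\rho_0(|x|)$ for $|w|\le\chi(|x|)$. Comparing a general $w$ with its projection on the ball of radius $\chi(|x|)$ gives (6).

On $\delta\le|x|\le N$ we obtain $\dot W\le-c_N+L_N\gamma_0((|w|-R')_+)$ with $c_N>0$. Integration proves item 1. For item 2, choose $M>N$ with $\min_{|x|=M}W\ge1+\max_{|x|\le N}W$, and take $e_0=1/L_M$. ∎

### B. From Boundedness to a Uniform Estimate

**Lemma 2.** Let $R>0$, and suppose that every solution with input in $\mathcal G_R$ is bounded. Then there are $\gamma\in\mathcal K_\infty$ and a Lipschitz, nondecreasing, unbounded $q\ge0$ such that all solutions satisfy
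$$q(|x(t)|)\le|x_0|+E_\gamma([0,t]). \tag{7}$$

*Proof.* The system is forward complete, since a bounded input of bounded support lies in $\mathcal G_R$. Below, $N$ ranges over the integers with $N\ge\max\{\delta,R+1\}$.

*Step 1: bounded inputs.* We claim that the solutions with
$$|x_0|\le N,\qquad\|w\|\le N,\qquad\int_0^\infty(|w|-R')_+\le N$$
have a common bound $B_N\ge N$.

Suppose not. Restarting at a last visit to $|x|=N$, we obtain such solutions $x_k$ with $|x_k|\ge N$ on $[0,t_k]$ and $|x_k(t_k)|=k$. By (K4), $t_k\to\infty$ and the $x_k$ are uniformly bounded on bounded intervals.

Put $z_k(t)=\int_0^t(|w_k|-R')_+$. Then $(x_k,z_k)$ solves the differential inclusion with right-hand side
$$\mathcal F(x,z)=\{(f(x,w),(|w|-R')_+):|w|\le N\}.$$
By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. Its limit $(x,z)$ solves the convexified inclusion on $[0,\infty)$, and $0\le z\le N$.

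By (K5) and Filippov's selection lemma, $(x,z)$ stays within distance 1 of a solution generated by an input $\hat w$ with $\|\hat w\|\le N$. This input satisfies $\int_0^\infty(|\hat w|-R')_+\le N+2$. Since $R'<R$, it belongs to $\mathcal G_R$. Hence $x$ is bounded, say by $B$.

For any $\tau$, all large $k$ in the subsequence therefore satisfy $N\le|x_k|\le B+1$ on $[0,\tau]$, with $E_{\gamma_0}\le N\sigma(R+N)$. For large $\tau$ this contradicts Lemma 1(1).

*Step 2: arbitrary inputs.* Define
$$\tau_N=T_{B_N+1}(1+N),\qquad K_N=2\sigma(B_N+1)\,e^{\sigma(B_N+1)\sigma(N)\tau_N}.$$
Choose $\gamma\in\mathcal K_\infty$ with $\gamma\ge\gamma_0$ and
$$\gamma(s-R')\ge2NK_N\,\sigma(s)\qquad\text{whenever }s>N.$$
This is possible because only finitely many $N$ are involved when $s$ is bounded.

Suppose that a solution with $|x_0|\le N$ reaches $|x|=B_N+1$ using $E_\gamma\le N$. It then crosses the annulus $N\le|x|\le B_N+1$ during an interval $I$. By Lemma 1(1), the length of $I$ is at most $\tau_N$.

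Let $\bar x$ start from the same state at the beginning of $I$, with input $w\mathbf 1_{\{|w|\le N\}}$ on $I$. Step 1 gives $|\bar x|\le B_N$. Gronwall's inequality gives, on $I$,
$$|x-\bar x|\le K_N\int_{I\cap\{|w|>N\}}\sigma(|w|)\le\tfrac12,$$
which is a contradiction.

Thus $|x(t)|\le\nu(|x_0|+E_\gamma([0,t]))$ for a finite, nondecreasing, unbounded $\nu$. Take for $q$ a nonnegative, Lipschitz, nondecreasing, unbounded minorant of $y\mapsto\inf\{r\ge0:\nu(r)\ge y\}$. ∎

### C. Construction of a Smooth Function

**Lemma 3.** Let $q$ be as in Lemma 2, let $\bar q\ge0$ be nondecreasing, let $h:[0,\infty)\to[0,1]$ be Lipschitz, and let $\gamma\in\mathcal K_\infty$. Suppose that all solutions satisfy
$$q(|x(t)|)+\int_0^th(|x|)\le\bar q(|x_0|)+E_\gamma([0,t]). \tag{8}$$
Then there are a storage function $V$, a positive definite $\rho$, a function $\gamma_1\in\mathcal K_\infty$, and a continuous $\tilde h\ge0$ equal to $h$ for large arguments, such that
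$$\nabla V\cdot f\le-\rho(|x|)-\tilde h(|x|)+\gamma_1\big((|w|-\min\{\chi(|x|),R'\})_+\big). \tag{9}$$

*Proof.* We may assume $\gamma\ge\gamma_0$. Put $\ell(w)=\gamma((|w|-R')_+)$. For some constant $C$,
$$\sigma(|w|)\le C(1+\ell(w)). \tag{10}$$
Take $M$ and $e_0$ from Lemma 1(2) with $N=\delta$. Replace $q$ by $(q-q(M))_+$. Choose a Lipschitz $\tilde h$ with $0\le\tilde h\le h$, equal to zero on $[0,M]$ and to $h$ beyond $M+1$. With $K=2+\bar q(\delta)/e_0$, define
$$U(x_0)=\sup_{t\ge0,\ w}\Big[q(|x(t)|)+\int_0^t\big(\tilde h(|x|)-K\ell(w)\big)\Big].$$
Call the bracket the payoff. By (8), it is at most $\bar q(|x_0|)-(K-1)E_\gamma([0,t])$. In particular, $q(|x|)\le U(x)\le\bar q(|x|)$.

*Step 1: $U$ is locally Lipschitz.* If $|x_0|\le\delta$, a positive payoff requires reaching $|x|=M$. This costs $E_\gamma\ge e_0$, which makes the payoff negative. Hence $U=0$ on the ball of radius $\delta$. It follows that stopping any trajectory at its first visit to this ball does not lower its payoff.

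Let $|x_0|\le N$. We may restrict the supremum to stopped trajectories with nonnegative payoff. These have $E_\gamma\le\bar q(N)$. By (8) they stay in a ball depending only on $N$, and by Lemma 1(1) their durations have a common bound. By (10), so do the integrals $\int\sigma(|w|)$.

Apply the same input from another state $x_0'$ with $|x_0'|\le N$. By (8), that solution stays in the same ball. Gronwall's inequality shows that the two payoffs differ by at most $C_N|x_0-x_0'|$. So $U$ is locally Lipschitz.

Concatenating inputs gives $U(x_0)\ge U(x(t))+\int_0^t(\tilde h-K\ell)$. At every point where $U$ is differentiable, therefore,
$$\nabla U\cdot f(x,w)\le-\tilde h(|x|)+K\ell(w)\qquad\text{for all }w. \tag{11}$$

*Step 2: strict decrease.* Choose a smooth $\kappa$ with $\kappa(0)=0$, $\kappa'>0$ and $\kappa'(W(x))L_{|x|}\le1$. By (6), for some positive definite $\rho\le1$,
$$\nabla(\kappa\circ W)\cdot f\le-2\rho(|x|)+\gamma_0\big((|w|-\chi(|x|))_+\big). \tag{12}$$

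*Step 3: smoothing.* Take a locally finite smooth partition of unity $\{\theta_i\}_{i\ge1}$ with compact supports. Arrange that each support either lies in $\{|x|\le\delta/2\}$ or omits the origin. Let $U_i$ be the mollification of $U$ at a radius $\varepsilon_i<\delta/2$, and put $\tilde U=\sum\theta_iU_i$. Since $\sum\nabla\theta_i=0$,
$$\nabla\tilde U\cdot f=\sum\theta_i\,\nabla U_i\cdot f+\sum(U_i-U)\,\nabla\theta_i\cdot f.$$

On supports of the first kind, $U_i$, $U$ and $\tilde h$ vanish. On the others, (10) and (11) give, for all $w$,
$$\nabla U_i\cdot f\le-\tilde h+K\ell+C_i\varepsilon_i(1+\ell),\qquad|(U_i-U)\nabla\theta_i\cdot f|\le C_i\varepsilon_i(1+\ell).$$
Choose $\varepsilon_i$ so that $C_i\varepsilon_i\le2^{-i-1}\rho(|x|)$ and $|U_i-U|\le1$ on that support. Then
$$\nabla\tilde U\cdot f\le-\tilde h+(K+1)\ell+\rho.$$

The function $V=\tilde U+\kappa\circ W$ is smooth and positive definite, and $V\ge q(|x|)-1$. Adding (12) gives (9) with $\gamma_1=(K+1)\gamma+\gamma_0$. ∎

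## IV. STABILITY ANALYSIS BASED ON ONE FUNCTION

### A. Characterization of Certificates

**Theorem 1.** For a system (1), the following are equivalent.

- **(a)** It has a certificate.
- **(b)** For some $R>0$, it is ISS for small inputs with threshold $R$, and every solution with input in $\mathcal G_R$ is bounded.
- **(c)** Some storage function satisfies (3), with $\rho$ positive definite, $\gamma\in\mathcal K_\infty$ and $\chi\in\mathcal K$.
- **(d)** It is jointly iISS.

The admissible values of $R$ in (b), of $\sup\chi$ in (c), and of the threshold in (d) have the same supremum.

*Proof.* **(b)⇒(c).** Fix any $R'\in(0,R)$. Apply Lemma 2, and then Lemma 3 with $h=0$. The dead zone in (9) is at least $(R'/R)\chi$, a class $\mathcal K$ function with supremum $R'$.

**(c)⇒(d).** Let $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ with $\alpha_1,\alpha_2\in\mathcal K_\infty$. Fix $0<R<\sup\chi$, and let $w=w_1+w_2$ with $\|w_1\|\le R$. Put $y=V(x(\cdot))$ and $y_*=\alpha_2(\chi^{-1}(\|w_1\|))$. Whenever $y>y_*$,
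$$\dot y\le-\rho(|x|)+\gamma(|w_2|). \tag{13}$$

Fix $t$, put $\Gamma=\int_0^t\gamma(|w_2|)$, and suppose that $y(t)>y_*+2\Gamma$. Integrating (13) backward from $t$ shows that $y\ge y(t)-\Gamma>y_*$ on all of $[0,t]$. Hence $\Gamma<y(0)$, and $y(t)/2\le y\le2y(0)$ on $[0,t]$. Integrating (13) over $[0,t]$ gives
$$t\,\min\{\rho(|x|):y(t)/2\le V(x)\le2y(0)\}\le2y(0).$$

So in this case $y(t)\le2y(0)$, and $y(t)$ is small for large $t$, uniformly for bounded $y(0)$. This is a bound $y(t)\le\beta_0(y(0),t)$, where $\beta_0\in\mathcal{KL}$ depends only on $V$ and $\rho$. In all cases,
$$\alpha_1(|x(t)|)\le\beta_0(\alpha_2(|x_0|),t)+y_*+2\Gamma,$$
which yields (4).

**(d)⇒(b).** Taking $w_2=0$ gives ISS for small inputs. For $w\in\mathcal G_R$, take $w_2=w\mathbf 1_{\{|w|>R\}}$. The three implications so far also prove the claim about thresholds.

**(c)⇒(a).** Every system that satisfies (3) is jointly iISS, so (3) is a valid test.

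**(a)⇒(b).** Let $(V,\Phi)$ be a certificate. In particular, the system is Strongly iISS. We use the fact that multiplying $f$ by a scalar $\lambda(x,w)\ge0$ multiplies the left side of (5) by $\lambda$.

*Step 1: slowing the system down.* We claim that, for some $R>0$ and some integer $M_0\ge1$,
$$\Phi(x,w)\le0\qquad\text{for }|x|\ge M_0,\ |w|\le2R. \tag{14}$$
Otherwise $\Phi(x_k,w_k)>0$ along a sequence with $|x_k|\to\infty$ and $w_k\to0$. Choose a smooth $\lambda$ with values in $[0,1]$ that vanishes at these points and equals 1 wherever $\Phi\le0$.

The system $\lambda f$ passes the test, so it is ISS for small inputs. But $x_k$ is an equilibrium for the constant input $w_k$. This forces $|x_k|\le\mu(|w_k|)$ for large $k$, a contradiction.

*Step 2: speeding the system up.* Decrease $R$ so that $2R$ is a small-input threshold for $f$. Apply Lemma 1 with $(2R,R)$ in place of $(R,R')$.

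Suppose that some $w\in\mathcal G_R$ produces an unbounded solution. By iISS, it exists for all time. Moreover $E_{\gamma_0}([t,\infty))\to0$. If the solution visited a fixed ball at arbitrarily late times, Lemma 1(2) would make it bounded. Hence $|x(t)|\to\infty$.

After discarding an initial segment, we have $|x(t)|\ge M_0+1$ for all $t$. The time $d_k$ spent in the shell $k\le|x|<k+1$ is finite. Choose smooth functions $\Lambda,\theta\ge0$ such that:

- $\Lambda(x)=0$ for $|x|\le M_0$, and $\Lambda\ge2^kd_k$ on the $k$th shell for every $k\ge M_0+1$;
- $\theta(w)=1$ for $|w|\le R$, and $\theta(w)=0$ for $|w|\ge2R$.

By (14), the system $(1+\Lambda\theta)f$ passes the test, so it is iISS. With the reparametrized input, it traverses the whole curve $x(\cdot)$ in time
$$\int_0^\infty\frac{dt}{1+\Lambda(x(t))\theta(w(t))}\le\operatorname{meas}\{|w|>R\}+\sum_k2^{-k}<\infty.$$
It thus escapes in finite time under a bounded input, which contradicts iISS. ∎

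Theorem 1 has three consequences: (i) every certificate proves the stronger estimate (4); (ii) nonsmooth functions and more elaborate bounds $\Phi$ certify no more systems than (3) does; and (iii) the existence of a certificate can be settled without finding any energy gain.

### B. A Strongly iISS System Without a Certificate

For $x\in\mathbb R^2$, write $x^\perp=(-x_2,x_1)$. Consider, with a scalar input,
$$\dot x=\big(w-a(x)\big)(x+x^\perp)-\frac{x}{1+|x|^2},\qquad a(x)=\frac1{1+x_1^2}. \tag{15}$$

**Theorem 2.**

1. System (15) is Strongly iISS, and every $R\in(0,1)$ is a small-input threshold.
2. Let $0<\varepsilon\le1$, and let $b(t)=\varepsilon$ or $b(t)=\varepsilon(1+t)^{-1/2}$. For every $|x_0|\ge3/\varepsilon$ there is a continuous $v:[0,\infty)\to[0,1]$ such that the input $b+v$ gives $|x(t)|\to\infty$, and
$$\operatorname{meas}\{v\ne0\}\le\frac{C}{\varepsilon^3|x_0|}$$
with an absolute constant $C$.
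3. System (15) has no certificate. In contrast, every Strongly iISS system with $n=1$ has one.

*Proof.* In polar coordinates, with a continuous real-valued angle,
$$\dot\varphi=w-a,\qquad\frac{d}{dt}\ln r=\dot\varphi-\frac1{1+r^2}. \tag{16}$$

*Item 1.* The function $V=\frac12\ln(1+r^2)$ satisfies $\dot V\le|w|-r^2/(1+r^2)^2$. So (K2) gives iISS.

Let $\|w\|\le R<1$. Near the $x_2$-axis we have $a>R$, and hence $\dot\varphi<0$. The angle therefore cannot cross any value $\pi/2+k\pi$ upward, and $\varphi(t)\le\varphi(0)+\pi$. By (16), $r\le e^\pi r_0$, and then
$$r(t)\le e^\pi r_0\exp\Big(-\frac{t}{1+e^{2\pi}r_0^2}\Big).$$

*Item 2.* Solve (15) with $w=b+v$ and the feedback $v=(a(x)-b/2)_+$, and record $v$ as a function of time. The solution is global, since the vector field grows at most linearly. For $\psi=\varphi-\varphi(0)$,
$$\dot\psi=b-\min\{a,b/2\}\ge b/2.$$
For either choice of $b$, it follows that $\psi\to\infty$ and $1/b\le(1+\psi)/\varepsilon^2$.

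As long as $r^2\ge4/b$, (16) gives $\frac{d}{dt}\ln r\ge\dot\psi/2$. Then
$$r^2\ge r_0^2e^{\psi}\ge9(1+\psi)/\varepsilon^2\ge9/b.$$
By continuity these inequalities hold for all time, so $r\to\infty$.

The gust $v$ is nonzero only if $x_1^2<2/b$. This requires
$$|\cos\varphi|<\eta(\psi):=\frac{\sqrt{2(1+\psi)}\,e^{-\psi/2}}{\varepsilon r_0}.$$
The function $\eta$ is decreasing. Within $k\pi\le\psi\le(k+1)\pi$, the condition therefore holds on a set of angles of length at most $\pi\eta(k\pi)$. Since $dt/d\psi\le2(1+\psi)/\varepsilon^2$,
$$\operatorname{meas}\{v\ne0\}\le\sum_{k\ge0}\frac{2\pi\,(1+(k+1)\pi)}{\varepsilon^2}\,\eta(k\pi)=\frac{C}{\varepsilon^3r_0}.$$

*Item 3.* By item 2 with $b=\varepsilon\le R$, every class $\mathcal G_R$ contains an input with an unbounded solution. By Theorem 1, there is no certificate.

Now let a system with $n=1$ be Strongly iISS. Constant inputs show that $xf(x,w)<0$ whenever $|w|\le R$ and $|x|>\mu(|w|)$. Take $V$ from (K2). Since $V'(x)f(x,0)<0$ for $x\ne0$, the derivative $V'(x)$ has the sign of $x$. Thus $\dot V\le\gamma(|w|)\mathbf 1_{\{|w|>R\}}$ for $|x|>\mu(R)$, and condition (b) follows. ∎

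The mechanism in (15) is that growth requires rotation. Each turn costs a fixed amount of $\int|w|$, which gives iISS. Each turn must also cross a thin barrier around the $x_2$-axis, which small inputs cannot do. In a sum, the small input pays for the turns, while the gusts only have to cross barriers of shrinking angular width.

### C. Class $\mathcal K$ Dissipation Rates

**Theorem 3.** A system has a storage function satisfying (2) with $\alpha\in\mathcal K$ if and only if it is iISS and all solutions satisfy
$$\operatorname{meas}\{s\in[0,t]:|x(s)|>M\}\le\bar q(|x_0|)+\int_0^t\gamma(|w|) \tag{17}$$
for some $M>0$, some nondecreasing $\bar q\ge0$ and some $\gamma\in\mathcal K_\infty$.

*Proof.* For necessity, (K2) gives iISS. Integrating (2) and dividing by $\alpha(M)$ gives (17).

Conversely, iISS gives Assumption 1 with $R=R'=0$. It also gives (7) with $\gamma=\mu_2$, by the last paragraph of the proof of Lemma 2. Adding (17) yields (8) with $h(r)=\min\{1,(r-M)_+\}$. Lemma 3 then gives (2) with the rate $\rho+\tilde h$. This rate is positive definite and at least 1 for large arguments, so it dominates a class $\mathcal K$ function. ∎

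Inequality (2) with $\alpha\in\mathcal K$ implies (3) directly. Indeed, take $\chi=\frac12\gamma^{-1}(\alpha/2)$ and use
$$\gamma(|w|)\le\gamma(2\chi)+\gamma\big(2(|w|-\chi)_+\big).$$
The proof of (c)⇒(d) uses only the inequality along solutions. Hence a class $\mathcal K$ rate gives the joint estimate for time-varying systems as well, such as the error model in [1].

### D. Cascades

Consider
$$\dot x=f(x,z,w),\qquad\dot z=g(z,w), \tag{18}$$
where the input of the first subsystem is $(z,w)$.

**Theorem 4.** If both subsystems of (18) are jointly iISS, then so is the cascade. If both are only Strongly iISS, the cascade can fail to be iISS, even when $g$ does not depend on $w$.

*Proof.* Let $R_f,\mu_f$ and $R_g,\mu_g$ be the thresholds and amplitude gains in (4). Choose $0<R\le R_g$ with $\mu_g(R)+R<R_f$. The cascade is forward complete, and its origin is stable for $w=0$.

For $\|w\|\le R$, restarting (4) at late times gives
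$$\limsup|z|\le\mu_g(\|w\|),\qquad\limsup|x|\le\mu_f\big(\mu_g(\|w\|)+\|w\|\big).$$
Apply (K3) with the input projected on the ball of radius $R$. This shows that the cascade is ISS for small inputs.

For $w\in\mathcal G_R$, the state $z$ is bounded, and the remaining energy of $w\mathbf 1_{\{|w|>R\}}$ tends to zero. Restarting (4) gives $\limsup|z|\le\mu_g(R)$. Thus $(z,w)\in\mathcal G_{R_f}$, and $x$ is bounded. Theorem 1 now gives joint iISS.

For the second claim, drive (15) by $z+w$, where $\dot z=-z^3/2$. Both subsystems are Strongly iISS. From $z(0)=1$ we get $z(t)=(1+t)^{-1/2}$. Theorem 2(2) supplies an input $w=v$ for which $x$ diverges. Since $\int_0^\infty\mu_2(v)<\infty$ for every $\mu_2\in\mathcal K_\infty$, no iISS estimate holds. ∎

In this counterexample the disturbance enters the driven subsystem directly, as it does in [1]. It says nothing against series connections in which the driven subsystem sees only $z$.

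## V. CASE OF STUDY: A POINT MASS IN WIND

With an ideal attitude loop, the position error of a UAV obeys
$$\ddot\xi=F(\xi,\dot\xi)+w, \tag{19}$$
where $F$ is the feedback acceleration and $w$ is the wind force per unit mass.

### A. First Scenario: Uniformly Continuous Feedback

The next result covers (19) with linear feedback, saturated linear feedback or nested saturations.

**Proposition 1.** Consider $\dot x=Ax+B(F(x)+w)$. Suppose that $(A,B)$ is stabilizable, that $F$ is locally Lipschitz and uniformly continuous, and that $F(0)=0$. If the system is ISS for small inputs with threshold $R$, then it is jointly iISS with every threshold below $R$. In particular, it has a certificate.

*Proof.* Uniform continuity gives at most linear growth, so solutions are global. Let $w\in\mathcal G_{R'}$ with $0<R'<R$. Put $w_2=w\mathbf 1_{\{|w|>R'\}}$ and $w_1=w-w_2$.

Choose $H$ with $A-BH$ Hurwitz, and solve $\dot p=(A-BH)p+Bw_2$ with $p(0)=0$. Since $w_2$ is integrable, $p\to0$. The difference $y=x-p$ solves the original system with the input
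$$w_1+Hp+F(y+p)-F(y).$$
By uniform continuity, this input eventually has norm at most $R$. So $y$ and $x$ are bounded, and Theorem 1 applies. ∎

### B. Second Scenario: An Analytic Feedback Without a Certificate

Uniform continuity cannot be dropped.

**Proposition 2.** For $\xi\in\mathbb R^2$ there is a real-analytic $F$, the sum of a linear and a bounded function, for which (19) is Strongly iISS and has no certificate.

*Proof.* For $s\in\mathbb R^2$ with polar coordinates $(r,\varphi)$, put $\langle s\rangle=\sqrt{1+r^2}$ and $\vartheta=r^2+\varphi$. Define
$$a(s)=\frac1{1+r^4\cos^2\vartheta},\qquad G(s)=\frac{s^\perp-a(s)s}{\langle s\rangle}-\frac{s}{\langle s\rangle^2}.$$
The field $G$ is bounded. It is analytic because $r\cos\vartheta=s_1\cos(r^2)-s_2\sin(r^2)$.

Take $F=-\dot\xi+G(\xi+\dot\xi)$. For $s=\xi+\dot\xi$, the closed loop is
$$\dot s=G(s)+w,\qquad\dot\xi=-\xi+s.$$
The estimates of Definition 1 pass from $s$ to $\xi$ by convolution with $e^{-t}$, so it suffices to study $s$. In terms of the radial and tangential components of $w$,
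$$\dot r=w_r-\frac{ar}{\langle s\rangle}-\frac r{\langle s\rangle^2},\qquad\dot\varphi=\frac1{\langle s\rangle}+\frac{w_\varphi}r.$$

*Strong iISS.* The function $V=\langle s\rangle-1$ satisfies $\dot V\le|w|-r^2/\langle s\rangle^3$, which gives iISS.

Let $\|w\|\le1/4$. For $r\ge1$ we have $1/(4r)\le\dot\varphi\le5/(4r)$. If also $\cos\vartheta=0$, then $\dot r\le-3/4$ and $\dot\vartheta<0$. Hence $\vartheta\le\vartheta(0)+\pi$ as long as $r\ge1$, and
$$r(t)^2\le r_0^2+\pi-\int_0^t\frac{d\tau}{4r}.$$
So $r^2\le r_0^2+\pi$, and the unit disc is reached by time $4(r_0^2+\pi)^{3/2}$. In that disc $\dot r\le|w|-r/2$, so the disc is invariant. ISS for small inputs follows.

*No certificate.* Let $0<\varepsilon\le1$ and $r_0\ge4/\varepsilon$. Apply $w=(\varepsilon+v)s/r$ with $v=(a-\varepsilon/2)_+$. Then $\dot r\ge\varepsilon/4\ge\dot\varphi>0$, so the solution is unbounded.

For $\psi=\vartheta-\vartheta(0)$ we have $2r\dot r\le\dot\psi\le4r\dot r$. Thus $\dot\psi\ge\varepsilon r/2$ and $r^2\ge1+\psi/2$. The gust $v$ is nonzero only if $|\cos\vartheta|<\sqrt{2/\varepsilon}\,r^{-2}$. While $k\pi\le\psi\le(k+1)\pi$, it therefore lasts at most $C\varepsilon^{-3/2}(1+k)^{-3/2}$.

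These durations are summable, so $w\in\mathcal G_\varepsilon$. Since $\varepsilon$ is arbitrary, condition (b) of Theorem 1 fails. ∎

## VI. COMPARATIVE ANALYSIS

Table I orders the five properties from strongest to weakest.

**Table I. Lyapunov characterizations for time-invariant systems**

| Property | Necessary and sufficient condition | Guarantees boundedness on some $\mathcal G_R$ | Reference |
|---|---|---|---|
| ISS | (2) with $\alpha\in\mathcal K_\infty$ | Yes | [3] |
| iISS with (17) | (2) with $\alpha\in\mathcal K$ | Yes | Theorem 3 |
| Joint iISS | (3), or any certificate | Yes | Theorem 1 |
| Strong iISS | Two functions; no one-function condition of the form (5) | No | [3], [4], Theorem 2 |
| iISS | (2) with $\alpha$ positive definite | No | [4] |

The first two rows are known to differ, as are the last two [2]. Theorem 2 separates the third row from the fourth.

A scalar example in the spirit of [2] separates the second row from the third:
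$$\dot x=-\frac{x}{1+x^2}+(|w|-1)_+.$$
It satisfies (3) with $V=\sqrt{1+x^2}-1$. From $x_0=0$, a pulse $w=3$ of duration $T$ gives $x\ge T$. With zero input afterward, the return to $|x|\le M$ takes time at least $(T^2-M^2)/2$. The energy is linear in $T$, so (17) fails.

## VII. CONCLUSIONS

For time-invariant, locally Lipschitz systems, a bound on the derivative of one function can prove Strong iISS exactly when the system is jointly iISS. In that case a smooth function with a dead-zone inequality exists. Already in the plane, Strong iISS is strictly weaker, and it does not prevent divergence under a light steady disturbance combined with brief gusts. When disturbances have both components, joint iISS is the appropriate specification, and a one-function proof of Strong iISS establishes it at no extra cost.

### A. Future Work

Lemma 2 uses time invariance, so a converse that is uniform in the initial time remains to be proved for time-varying systems. It is also not settled here whether a polynomial system can be Strongly iISS without a certificate.
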